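# MODEL COLLAPSE BEYOND THE GAUSSIAN: THE QUADRATIC CLIFF OF EVERY REGULAR PARAMETRIC MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model that is repeatedly refitted to its own samples loses information, and the loss can accelerate. For Gaussians with diagonal covariance the acceleration is known exactly: after $t$ generations of $n$ samples, the forward KL has a *quadratic cliff* of $3t^2/n^2$ per coordinate and the reverse KL has none. We determine the cliff of every regular parametric model, in both directions and under every smooth bias correction of maximum likelihood. With $k$ parameters, the expected divergence, capped at any fixed level, is $kt/(2n)+(Ct^2+bt)/n^2+O(t^3/n^3)$, where $C$ is an explicit geometric invariant. In exponential families the forward cliff of maximum likelihood is a scalar curvature, and the Jeffreys penalty removes it to all orders. In curved families the reverse KL can have a cliff too, and some cliffs survive every correction. For Gaussians we also give uncapped laws at every horizon: a closed form for all decomposable graphical models, including full covariance, and the exact expected and almost-sure collapse exponents of every Gaussian Bayesian network.

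## 1 INTRODUCTION

Text and images produced by one generation of models now enter the training data of the next. Each round of fitting adds sampling error, which the following round treats as signal. The resulting degradation, *model collapse*, has been observed in language models (Shumailov et al., 2024) and in image generators (Alemohammad et al., 2024).

The sharpest theory concerns Gaussians. Bertrand et al. (2024) and Suresh et al. (2024) bounded the speed at which the fitted variance vanishes. Anonymous (2026, Theorem 2) computed the expected forward KL exactly for diagonal covariance. Per coordinate, their law expands as

$$\mathbb E[D_{\rm KL}(P_0\|P_t)]=\frac tn+\frac{3t^2+\frac{25}{12}t}{n^2}+O\Big(\frac{t^3}{n^3}\Big).\tag{1}$$

They also showed that the unbiased variance estimator halves the coefficient $3$, and that the reverse KL is linear in $t$ under both estimators.

Less is known for other models. In exponential families, Dey & Donoho (2024) showed that the asymptotic variance is proportional to the number of generations, which corresponds to the first term of Eq. 1. Jangjoo et al. (2025) derived a diffusion approximation for these families by a saddle-point argument. Sheena (2017) expanded the divergence of a general model to order $n^{-2}$, for a single generation. Barzilai & Shamir (2025) and Turgeman & Tirer (2026) study a different protocol, in which data accumulate. This leaves a basic question: *which property of a model makes its collapse accelerate, and can the learner remove it?*

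We answer this for all regular parametric models, with the same error term as Eq. 1. The cliff has two sources. One is a mismatch between the learner's bias and the direction of the KL, and the learner controls it. The other is the curvature of the model inside the space of all distributions. That curvature term is zero in every exponential family, so the diagonal Gaussian cannot reveal it.

**Contributions.**

1. **The general cliff law** (Theorem 1, Corollary 1). We extend Eq. 1 to every regular model, both KL directions and every smooth bias correction, with an explicit cliff coefficient.
2. **Removable and irremovable cliffs** (Theorem 2, Proposition 2). In every exponential family the Jeffreys penalty makes collapse linear: reaching forward KL $A$ takes $(2A/k+o(1))n$ generations on average, for every $A$. In a curved family, no correction need succeed.
3. **Exact laws for Gaussian networks** (Theorem 3). One closed form covers all decomposable models and all variance divisors. Theorem 2 and Proposition 1 of Anonymous (2026) concern its edgeless case. For arbitrary directed acyclic graphs we find the exact growth exponents.

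## 2 PROBLEM FORMULATION

Subscripts on the log-density $\ell$ denote parameter derivatives, and repeated indices are summed.

**Definition 1** (Regular Model)**.** Let $p_\theta=e^{\ell_\theta}$ be positive densities with respect to a measure $\nu$, indexed by an open set $\Theta\subseteq\mathbb R^k$. The model is *regular* if $\ell_\theta(x)$ is smooth in $\theta$, the Fisher information $g_{ij}=\mathbb E_\theta[\ell_i\ell_j]$ is positive definite, and every point of $\Theta$ is the centre of an open ball $N$ with

$$\int\sup_Np_\theta\,\Big(1+\sup_N|\partial^\alpha\ell_\theta|\Big)^r\,d\nu<\infty\qquad\text{for all }|\alpha|\ge1,\ r\ge1.\tag{2}$$

Condition (2) justifies every differentiation under an integral below. The definition covers exponential families and their smooth subfamilies. It also covers Student-$t$ location–scale models, Gaussian mixtures and smooth softmax networks on finitely many sequences, wherever their Fisher information is nonsingular.

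**Definition 2** (Recursive Training with Correction $B$)**.** Start at $P_0=P_{\theta_0}$. At generation $t$, draw $n$ independent samples from $P_t=P_{\theta_t}$ and fit $\theta_{t+1}$, by the same rule at each generation. Let $J(\theta,\epsilon)=\theta+\epsilon B(\theta)+O(\epsilon^2)$ be smooth near $\Theta\times\{0\}$. The learner *has correction $B$* if the following holds for all $\delta,r>0$, locally uniformly in $\theta_t$. With probability $1-O(n^{-r})$, it outputs $J(\hat\theta,1/n)$, where $\hat\theta$ is a root of the likelihood equation within $\delta$ of $\theta_t$.

Maximum likelihood (MLE) is the case $J(\theta,\epsilon)=\theta$. Appendix A.1 shows that the root nearest to $\theta_t$ always qualifies as $\hat\theta$. So does the global maximizer when the log-likelihood is concave. Bessel's correction, additive smoothing and fixed smooth penalties are examples with $B\ne0$.

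A fit may leave the model, for example by giving a token probability zero. We then set both divergences to $\infty$ from that generation on. For tokens the expected forward KL of the MLE is infinite already at $t=1$, so a general law needs a cap. Fix any $A>0$ and put

$$\mathcal D_t^\to=\mathbb E\min\{D_{\rm KL}(P_0\|P_t),A\},\qquad\mathcal D_t^\leftarrow=\mathbb E\min\{D_{\rm KL}(P_t\|P_0),A\}.$$

We use standard objects of information geometry (Amari, 1985). The norm $|\cdot|$ of a vector field, its divergence $\operatorname{div}$ and the Laplacian $\Delta$ refer to the metric $g$, whose inverse is $g^{ij}$. The *skewness field* $T$ is

$$T^a=g^{ab}g^{ij}T_{ijb},\qquad T_{ijb}=\mathbb E_\theta[\ell_i\ell_j\ell_b].$$

Let $\Pi$ be the projection in $L^2(P_\theta)$ onto the orthogonal complement of $\{1,\ell_1,\dots,\ell_k\}$. The exponential and mixture *mean curvatures*, and their inner product, are

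$$H^e=\Pi\big(g^{ij}\ell_{ij}\big),\qquad H^m=\Pi\big(g^{ij}(\ell_{ij}+\ell_i\ell_j)\big),\qquad\kappa=\mathbb E_\theta[H^eH^m].$$

## 3 COLLAPSE THEORY FOR REGULAR MODELS

### 3.1 One Generation: Baseline Expansion

**Proposition 1** (One-Step Expansion)**.** *There are differential operators $\mathcal A_1,\mathcal A_2,\dots$, with smooth coefficients and no zeroth-order term, such that for every bounded $f$ that is smooth on $\Theta$, and every integer $r\ge1$,*

$$\mathbb E[f(\theta_{t+1})\mid\theta_t=\theta]=f(\theta)+\sum_{j=1}^{r-1}\frac{\mathcal A_jf(\theta)}{n^j}+O(n^{-r})\tag{3}$$

*uniformly on compact sets. The first operator is $\mathcal A_1=L_B:=\frac12\Delta-\frac14T+B$.*

*Proof sketch.* Approximate the root by a smooth function of finitely many sample means, and expand. Full proof in Appendix A.1. □

The tools here are classical. The approximation follows Bhattacharya & Ghosh (1978), and the drift is the bias of Cox & Snell (1968). In exponential families, $L_B$ agrees with the diffusion of Jangjoo et al. (2025).

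### 3.2 Many Generations: The General Quadratic Cliff

**Theorem 1** (KL Collapse in Every Regular Model)**.** *Consider a regular model and a learner with correction $B$. Write $\mathcal R(U)=\operatorname{div}U+|U|^2$, and define at $\theta_0$*

$$C^\to=\tfrac12\mathcal R\big(B-\tfrac12T\big)-\tfrac18\kappa,\qquad C^\leftarrow=\tfrac12\mathcal R(B)-\tfrac18\kappa.\tag{4}$$

*For each direction $\bullet\in\{\to,\leftarrow\}$ there is a constant $b^\bullet$ such that, uniformly in $n,t\ge1$,*

$$\mathcal D_t^\bullet=\frac{kt}{2n}+\frac{C^\bullet t^2+b^\bullet t}{n^2}+O\Big(\frac{t^3}{n^3}\Big).\tag{5}$$

*The coefficients do not depend on the cap. If the divergence has a moment of some order greater than one that is bounded over $n\ge n_0$ and $t\le n$, then Eq. 5 holds in that range without a cap.*

The implied constant depends on the model, $\theta_0$, the learner and $A$. The constant $b^\bullet$ is fixed by the ordinary one-generation risk, since Eq. 5 gives

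$$\mathcal D_t^\bullet=t\,\mathcal D_1^\bullet+C^\bullet\,\frac{t(t-1)}{n^2}+O\Big(\frac{t^3}{n^3}\Big).$$

Thus $C^\bullet$ measures how far the errors of successive generations are from adding.

*Proof sketch.* Iterating Eq. 3 identifies the cliff of a divergence $D$ as $\frac12L_B^2D(\theta_0)$. Each direction has a matched correction: $T/2$ for the forward KL and $0$ for the reverse KL. Under it, $L_BD$ equals $k/2$ up to a curvature term. Departing from the matched correction by a field $U$ adds $\mathcal R(U)$ to $L_B^2D(\theta_0)$. Full proof in Appendix A.2. □

*Remark 1* (Attribution). The ingredients of Eq. 4 occur in one-generation risk expansions: $T$ and $\kappa$ in Sheena (2017), and $\mathcal R(\nabla\log h)=\Delta h/h$ in Komaki (2006). The chain $(\theta_t)$ is known in statistics as the bootstrap chain (Koltchinskii, 2021). We have not found the multi-generation law (4)–(5) in earlier work.

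**Verification.** For $\mathcal N(\mu,e^s)$ we have $g=e^{-s}d\mu^2+\frac12ds^2$, $T=6\,\partial_s$ and $\kappa=0$. For constant $u$, $\mathcal R(u\,\partial_s)=u(u-1)/2$. Dividing the sum of squares by $n-a$ is the correction $B=a\,\partial_s$, so

$$C^\to=\frac{(3-a)(4-a)}4,\qquad C^\leftarrow=\frac{a(a-1)}4.\tag{6}$$

At $a=0$ and $a=1$ these are $(3,0)$ and $(\frac32,0)$, the four values that Anonymous (2026) obtained from chi-squared moments.

*Remark 2* (Two interpretations revisited). Remark 3 of Anonymous (2026) describes reverse-KL linearity as robust to the estimator. By Eq. 6, it fails for every fixed $a$ except the two they examined. Their Remark 2 asserts that no almost surely collapsing estimator avoids the coefficient $\frac32$. However, $a=\frac32$ gives $\frac{15}{16}$. Its variance still tends to zero almost surely, because $\mathbb E\log\chi^2_{n-1}<\log(n-1)-\frac1{n-1}<\log(n-\frac32)$.

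### 3.3 Exponential Families: The Cliff Is a Scalar Curvature

By an exponential family we mean a minimal family $\ell_\theta(x)=\theta\cdot S(x)-\Psi(\theta)$ whose natural parameter space $\Theta$ is open.

**Corollary 1** (The MLE Cliff)**.** *For the MLE in an exponential family, $C^\leftarrow=0$ and*

$$C^\to=\frac14\,\partial_i\partial_jg^{ij}=\frac14\Big[\sum_{i,j,l}c_{ijl}^2+\sum_l\Big(\sum_ic_{iil}\Big)^2-\sum_{i,j}c_{iijj}\Big].\tag{7}$$

*Here derivatives are in natural coordinates, and $c$ denotes the cumulants under $P_0$ of $S$ standardized to identity covariance. For $K$ tokens with true probabilities $\pi_i>0$, and with $a\ge0$ added to each count,*

$$C^\to=\frac{1-2a}4\Big[(1-a)\sum_i\frac1{\pi_i}+aK^2-K\Big].\tag{8}$$

*Proof sketch.* The Hessian $\ell_{ij}$ does not depend on $x$, so $\kappa=0$, and $T^i=-\partial_jg^{ij}$. Full proof in Appendix A.3. □

Up to normalization, $-\partial_i\partial_jg^{ij}$ is Abreu's (1998) formula for the scalar curvature of the Kähler metric with symplectic potential $\Psi$. The cliff is therefore positive exactly where this curvature is negative. Both signs occur. A Poisson law of mean $\lambda$ has $C^\to=1/(4\lambda)$, while the hyperbolic secant family, $\Psi=-\log\cos\theta$, has $C^\to=-\frac12\cos2\theta_0$.

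For unsmoothed tokens the cliff is $\frac14\sum_i(1/\pi_i-1)$. The linear term depends only on the size of the vocabulary, whereas the acceleration is driven by its rarest tokens.

## 4 BIAS CORRECTION AND ITS LIMITS

### 4.1 The Jeffreys Penalty Makes Collapse Linear

Firth (1993) reduces bias in exponential families by adding $\frac12\log\det g$, the log of the Jeffreys prior, to the log-likelihood in natural coordinates. The local maximizer near the MLE has correction $B=T/2$. For tokens it adds $\frac12$ to each count.

**Theorem 2** (Linear Collapse at Every Level)**.** *In any exponential family, a learner with correction $T/2$ satisfies the following.*

1. ***No cliff of any order.*** *For every $r$ and all $1\le t\le n$,*
$$\mathcal D_t^\to=\frac{kt}{2n}+O\Big(\frac t{n^2}+\frac{t^r}{n^r}\Big).$$
*The same expansion holds for $\mathcal D_t^\leftarrow$ under the MLE.*
2. ***Collapse time.*** *For every $A>0$, the time $\zeta_A=\min\{t:D_{\rm KL}(P_0\|P_t)\ge A\}$ obeys*
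$$\lim_{n\to\infty}\frac{\mathbb E[\zeta_A]}n=\frac{2A}k.$$

*Proof sketch.* The forward KL satisfies $L_{T/2}D=k/2$ on all of $\Theta$. Iteration gives Part 1, and optional stopping gives Part 2. Full proof in Appendix A.4. □

Part 2 reaches beyond the range $t\ll n$, since $A$ may be arbitrarily large. Its limit depends on the family only through $k$. The reverse-KL statement in Part 1 is a rigorous counterpart of the linear entropy decay found by Jangjoo et al. (2025).

### 4.2 Curved Models Can Defeat Every Correction

**Proposition 2** (An Irremovable Cliff)**.** *Let $p_\theta(x)\propto e^{-(x-\theta)^4}$ for $\theta\in\mathbb R$, with Fisher information $I=12\,\Gamma(\frac34)/\Gamma(\frac14)$. The MLE has $C^\to=C^\leftarrow=3/I^2$, and every correction satisfies*

$$\sup_{\theta_0}C^\to\ge3/I^2,\qquad\sup_{\theta_0}C^\leftarrow\ge3/I^2.$$

*In the Cauchy location family, by contrast, the MLE has $C^\to=C^\leftarrow=-\frac38$.*

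*Proof sketch.* Symmetry gives $T=0$, and $\kappa$ is an elementary integral. No smooth field on the line has $\mathcal R(U)$ bounded above by a negative constant. Full proof in Appendix A.5. □

## 5 GAUSSIAN NETWORKS: EXACT LAWS AT EVERY HORIZON

Take a directed acyclic graph on $\{1,\dots,d\}$, numbered so that parents precede children. Write $w_v=|\mathrm{pa}(v)|$ and $w=\max_vw_v$. The model generates coordinates in order:

$$X_v=\beta_v^\top(1,X_{\mathrm{pa}(v)})+\sigma_v\varepsilon_v,\qquad\varepsilon_v\ \text{i.i.d. }\mathcal N(0,1),\quad\sigma_v>0.$$

Each generation uses $n\ge w+2$ samples. It fits $\beta_v$ by least squares and sets $\sigma_v^2$ to the residual sum of squares divided by $m>0$. The MLE is $m=n$.

The graph is *perfect* if any two parents of a node are adjacent. Perfect graphs give exactly the decomposable Gaussian graphical models (Lauritzen, 1996). These include diagonal covariance, full covariance, trees, and autoregressions with position-dependent coefficients.

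Let $\psi$ be the digamma function and $\rho_q=m/(n-q-2)$. Put $\Phi_0=0$ and

$$\Phi_q(t)=\underbrace{\frac q{2n}\sum_{j=1}^t\rho_q^j}_{\text{mean drift}}+\underbrace{\frac q2(\rho_q^t-1)+\frac t2\sum_{i=1}^q\Big[\psi\Big(\frac{n-i}2\Big)+\log\frac2m\Big]}_{\text{covariance mismatch}}.$$

**Theorem 3** (Forward-KL Collapse of Gaussian Networks)**.** *The following hold without a cap.*

1. ***Closed form.*** *For a perfect graph, $n>w+3$, and all $m$, $t$ and $P_0$ in the model,*
$$\mathbb E[D_{\rm KL}(P_0\|P_t)]=\sum_{v=1}^d\big[\Phi_{w_v+1}(t)-\Phi_{w_v}(t)\big].\tag{9}$$
2. ***Growth exponents.*** *For the MLE on any graph, the expected forward KL at $t\ge1$ is finite if and only if $n>w+3$. In that case*
$$\lim_{t\to\infty}\frac1t\log\mathbb E[D_{\rm KL}(P_0\|P_t)]=\log\frac n{n-w-3},$$
$$\lim_{t\to\infty}\frac1t\log D_{\rm KL}(P_0\|P_t)=\log\frac n2-\psi\Big(\frac{n-w-1}2\Big)\quad\text{almost surely.}$$

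*Proof sketch.* In a perfect graph each clique follows its own full-covariance recursion, which Wishart moments solve. In a general graph the prediction errors obey a triangular system of moment inequalities, so errors inherited from earlier nodes cost only a polynomial factor. Full proof in Appendix A.6. □

*Remark 3* (Correlations change the law). For full covariance and the MLE, Eq. 9 becomes

$$\frac{d(d+3)}{2(d+2)}\Big[\Big(\frac n{n-d-2}\Big)^t-1\Big]+\frac t2\sum_{i=1}^d\Big[\psi\Big(\frac{n-i}2\Big)+\log\frac2n\Big].$$

Its cliff coefficient is $d(d+2)(d+3)/4$, compared with $3d$ in the diagonal model. The equal split between mean drift and variance mismatch no longer holds: the share of mean drift is $2/(d+3)$ to leading order, and tends to $1/(d+3)$ as $t\to\infty$. With the divisor $m=n-d-2$, the expected forward KL is exactly linear in $t$.

*Remark 4* (Typical runs collapse more slowly). For large $n$ the two exponents are about $(w+3)/n$ and $(w+2)/n$. The expectation is therefore carried by rare runs, even in the diagonal model. Both exponents depend on the graph only through its largest in-degree.

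## 6 CONCLUSION

The Gaussian cliff is one instance of a law that holds in every regular parametric model. Its linear term counts parameters, and its quadratic term combines the learner's bias with the model's curvature. In exponential families a single penalty removes the acceleration. In curved families it can persist under every correction.

Three limitations remain. First, Theorem 1 fixes the model and is informative for $t\ll n$; our longer-horizon results need an exponential family or a Gaussian network. Second, we assume a well-specified model with nonsingular Fisher information, which excludes overparameterized networks. Third, we treat purely synthetic retraining, with no real data mixed in.

## REPRODUCIBILITY STATEMENT

The results are analytic and are proved in Appendix A. No simulations or language-model experiments were run.

## APPENDIX A: FULL PROOFS

A fit that leaves the model is represented by an absorbing state $\dagger$. Bounded functions may take any finite value there.

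### A.1 Proof of Proposition 1 (One-Step Expansion)

It suffices to take $r\ge2$ and $\theta$ in a compact subset of one ball $N$ from Definition 1. All bounds are uniform in such $\theta$. Bars denote sample means.

**Step 1: A unique nearby root.** Define

$$Z_\alpha=\overline{\partial^\alpha\ell_\theta}-\mathbb E_\theta\partial^\alpha\ell_\theta\quad(1\le|\alpha|\le2r),\qquad M=\max_{1\le|\alpha|\le2r+1}\sup_N|\partial^\alpha\ell|.$$

By (2), every moment of $M$ is uniformly bounded. The Marcinkiewicz–Zygmund inequality gives $\mathbb E|Z|^{2r}=O(n^{-r})$, and the same bound for $\overline M-\mathbb E_\theta M$. So for any fixed $\eta>0$ the event

$$\Omega=\{|Z|\le\eta,\ \overline M\le\mathbb E_\theta M+1\}$$

has probability $1-O(n^{-r})$.

Let $\Lambda(h)=\overline{\ell_{\theta+h}-\ell_\theta}$. On $\Omega$, in Euclidean coordinates, $|\nabla\Lambda(0)|\le\eta$ and $\nabla^2\Lambda(h)=-g(\theta)+O(\eta+|h|)$. Hence there is $c>0$ such that, for all small $\delta$ and $\eta<c\delta/2$, we have $\nabla^2\Lambda\preceq-c\,\mathrm{Id}$ on $|h|\le\delta$ and $\Lambda<0$ on $|h|=\delta$. The ball therefore contains exactly one critical point. This proves the claims made after Definition 2. From now on, intersect $\Omega$ with the event in that definition.

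**Step 2: A smooth approximation to the root.** The Taylor polynomial of $\Lambda$ of degree $2r$ has coefficients $(\mathbb E_\theta\partial^\alpha\ell_\theta+Z_\alpha)/\alpha!$. At $Z=0$ it has a nondegenerate critical point at $0$. After reducing $\eta$, the implicit function theorem gives it a critical point $h(Z,\theta)$ that is smooth in both arguments, with $h=O(|Z|)$ and $|h|\le\delta$.

On $\Omega$, Taylor's theorem gives $\nabla\Lambda(h(Z,\theta))=O(|Z|^{2r})$. Strong concavity then yields

$$\hat\theta=\theta+h(Z,\theta)+O(|Z|^{2r}).$$

**Step 3: Expectations.** Let $\mathcal P(z,\epsilon)$ be the Taylor polynomial of degree $2r-1$ of $f(J(\theta+h(z,\theta),\epsilon))$ at $(0,0)$. On $\Omega$,

$$f(\theta_{t+1})=\mathcal P(Z,1/n)+O(|Z|^{2r}+n^{-2r}).$$

Off $\Omega$, both $f(\theta_{t+1})$ and $\mathcal P(Z,1/n)$ are $O(1+|Z|^{2r})$. Thus $\mathbb Ef(\theta_{t+1})=\mathbb E\mathcal P(Z,1/n)+O(n^{-r})$.

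The constant term of $\mathcal P$ is $f(\theta)$. Each other coefficient is a combination of derivatives of $f$ of positive order, with weights smooth in $\theta$. A monomial of degree $j$ in centred sample means has an expectation that is a polynomial in $1/n$, divisible by $n^{-\lceil j/2\rceil}$, with coefficients smooth in $\theta$. This proves Eq. 3. Uniqueness of asymptotic expansions shows that $\mathcal A_j$ depends on neither $r$ nor $N$.

**Step 4: The first operator.** Only the terms of $\mathcal P$ that are quadratic in $z$, or linear in $\epsilon$, contribute to $\mathcal A_1$. The linear and quadratic parts of $h$ solve

$$g_{ai}h_{(1)}^i=Z_a,\qquad g_{ai}h_{(2)}^i=Z_{ai}h_{(1)}^i+\tfrac12\mathbb E_\theta[\ell_{aij}]\,h_{(1)}^ih_{(1)}^j.$$

Put $\Gamma_{ij,a}=\mathbb E_\theta[\ell_{ij}\ell_a]$. Differentiating $\int p_\theta\,d\nu=1$ three times gives

$$\mathbb E_\theta\ell_{aij}=-\Gamma_{ai,j}-\Gamma_{aj,i}-\Gamma_{ij,a}-T_{ija}.$$

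Consequently $n\mathbb E[h_{(1)}^ih_{(1)}^j]=g^{ij}$ and $n\,g_{ai}\mathbb Eh_{(2)}^i=-\frac12g^{ij}(\Gamma_{ij,a}+T_{ija})$. Therefore

$$\mathcal A_1f=\tfrac12g^{ij}\big[\partial_i\partial_jf-(\Gamma_{ij,a}+T_{ija})g^{ab}\partial_bf\big]+Bf.\tag{10}$$

Finally, $\partial_ag_{ij}=\Gamma_{ai,j}+\Gamma_{aj,i}+T_{ija}$, so the Levi-Civita symbols of $g$ are $\Gamma_{ij,a}+\frac12T_{ija}$. Eq. 10 is thus $\frac12\Delta-\frac14T+B$. □

### A.2 Proof of Theorem 1 (General Cliff)

Write $L=L_B$ and $\tau=t/n$. The capped claim is trivial for $\tau>1$, so assume $1\le t\le n$.

**Step 1: Iteration.** Let $f$ be bounded and measurable, and smooth near $\theta_0$. We claim that, for every $r\ge1$ and with right sides evaluated at $\theta_0$,

$$\mathbb Ef(\theta_t)=O(\tau^r)\qquad\text{if $f$ vanishes near }\theta_0,\tag{11}$$

$$\mathbb Ef(\theta_t)=\sum_{j=0}^{r-1}\frac{\tau^j}{j!}L^jf+O\Big(\frac\tau n+\tau^r\Big),\tag{12}$$

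$$\mathbb Ef(\theta_t)=f+\tau Lf+\frac t{n^2}\mathcal A_2f+\frac{t(t-1)}{2n^2}L^2f+O(\tau^3).\tag{13}$$

Fix an open ball $N\ni\theta_0$ with closure in $\Theta$, and let $\tilde\theta_t$ be the chain frozen at its first exit from $N$. Let $\mathcal F$ consist of the functions on $\Theta\cup\{\dagger\}$ that are smooth on $\Theta$ and constant off a compact subset of $N$. For $f\in\mathcal F$, each $\mathcal A_jf$ belongs to $\mathcal F$ and vanishes off $N$. So Eq. 3 holds for the frozen chain uniformly over all states. With $u_t(f)=\mathbb Ef(\tilde\theta_t)$, summation gives

$$u_t(f)=f(\theta_0)+\sum_{s<t}\sum_{j=1}^{r-1}n^{-j}u_s(\mathcal A_jf)+O(tn^{-r}).\tag{14}$$

We first prove the three claims for $u_t(f)$ with $f\in\mathcal F$. Eq. 14 gives (11) and (12) for $r=1$.

- For (11), induct on $r$. Each $\mathcal A_jf$ also vanishes near $\theta_0$, and $tn^{-r}\le\tau^r$.
- For (12), use $u_t(f)=f(\theta_0)+\frac1n\sum_{s<t}u_s(Lf)+O(\tau/n)$. Apply the inductive hypothesis to $Lf$, together with $\frac1n\sum_{s<t}(s/n)^j=\frac{\tau^{j+1}}{j+1}+O(\tau/n)$.
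- For (13), take $r=3$ in Eq. 14. By (12), $u_s(Lf)=Lf+\frac snL^2f+O(\tau^2)$ and $u_s(\mathcal A_2f)=\mathcal A_2f+O(\tau)$. Substitute these and sum.

For general $f$, choose $f_1\in\mathcal F$ equal to $f$ on a ball $N'\subset N$ about $\theta_0$. Choose a nonnegative $\chi\in\mathcal F$ that vanishes near $\theta_0$ and equals $1$ off $N'$. If $\tilde\theta_t\in N'$, the chain has not been frozen. Hence $|f(\theta_t)-f_1(\tilde\theta_t)|$ is at most a constant times $\chi(\tilde\theta_t)$, whose mean is $O(\tau^r)$ for every $r$. This proves (11)–(13).

Let $D(\theta)$ be either divergence between $P_{\theta_0}$ and $P_\theta$. It is smooth near $\theta_0$, where it has value $0$, gradient $0$ and Hessian $g$. So $LD(\theta_0)=k/2$. Applying (13) to $\min\{D,A\}$ gives Eq. 5 with

$$C=\tfrac12L^2D(\theta_0),\qquad b=\mathcal A_2D(\theta_0)-C.$$

By (11), $\Pr(D(\theta_t)>A)=O(\tau^r)$ for every $r$. Under the moment hypothesis, Hölder's inequality therefore removes the cap. It remains to compute $L^2D(\theta_0)$.

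**Step 2: The matched corrections.** Apply Eq. 10 in $\theta$, with $x$ fixed. Since $\mathbb E_\theta[g^{ij}\ell_{ij}]=-k$, the definitions of $H^e$ and $H^m$ give

$$2L_{T/2}\,\ell_\theta=H^e_\theta-k,\qquad2L_0\,p_\theta=p_\theta H^m_\theta.$$

Set $B_*=T/2$ for the forward KL and $B_*=0$ for the reverse KL. Near $\theta_0$ we then have

$$L_{B_*}D=\frac k2-\frac12\mathcal E,\qquad\mathcal E(\theta)=\begin{cases}\int H^e_\theta\,p_{\theta_0}\,d\nu&\text{(forward)},\\[2pt]\int H^m_\theta\,(\ell_{\theta_0}-\ell_\theta)\,p_\theta\,d\nu&\text{(reverse)}.\end{cases}\tag{15}$$

The forward case follows from $D=\int(\ell_{\theta_0}-\ell_\theta)p_{\theta_0}\,d\nu$. The reverse case uses $L_0(p\log p)=(1+\ell)L_0p+\frac12p\,g^{ij}\ell_i\ell_j$ and $\mathbb E_\theta H^m_\theta=0$.

Now expand $p_{\theta_0}$, respectively $\ell_{\theta_0}$, about $\theta$, and write $\delta=\theta_0-\theta$. Both mean curvatures are orthogonal to constants and scores, so

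$$\mathcal E(\theta)=\tfrac12\delta^i\delta^jE_{ij}(\theta)+O(|\delta|^3),\qquad E_{ij}=\begin{cases}\mathbb E_\theta[H^e(\ell_{ij}+\ell_i\ell_j)]&\text{(forward)},\\ \mathbb E_\theta[H^m\ell_{ij}]&\text{(reverse)}.\end{cases}$$

In both cases $g^{ij}E_{ij}=\kappa$. As $\mathcal E$ is smooth, at $\theta_0$ we get

$$d(L_{B_*}D)=0,\qquad L(L_{B_*}D)=-\kappa/4.\tag{16}$$

**Step 3: An arbitrary correction.** Put $U=B-B_*$ and write $L_{B_*}=\frac12\Delta+Y$, so that $LD=L_{B_*}D+UD$. Work in normal coordinates for $g$ at $\theta_0$. At that point $D_i=0$ and $D_{ij}=\delta_{ij}$, and the first identity in Eq. 16 reads $\frac12D_{ijj}+Y^i=0$. Therefore

$$L(U^iD_i)=\partial_iU^i+\tfrac12U^iD_{ijj}+(Y^i+U^i)U^i=\operatorname{div}U+|U|^2.$$

Adding the second identity in Eq. 16 gives $L^2D(\theta_0)=\mathcal R(U)-\kappa/4$, which is Eq. 4. □

### A.3 Proof of Corollary 1 (MLE Cliff)

**Exponential families.** In natural coordinates $\ell_{ij}=-\Psi_{ij}$ is constant in $x$. Hence $H^e=0$, $\kappa=0$ and $C^\leftarrow=0$. Also $g_{ij}=\Psi_{ij}$ and $T_{ijl}=\Psi_{ijl}$, which give

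$$g_{ij}T^j=\partial_i\log\det g,\qquad T^i=-\partial_jg^{ij}.$$

Thus $\operatorname{div}U=\partial_iU^i+\frac12\langle T,U\rangle$, and

$$\mathcal R(-T/2)=-\tfrac12\partial_iT^i=\tfrac12\partial_i\partial_jg^{ij}.$$

For the second form of Eq. 7, make a linear change of coordinates so that $g(\theta_0)=\mathrm{Id}$. Then differentiate $T^i=g^{ia}g^{jl}\Psi_{ajl}$, using that the derivatives of $\Psi$ are cumulants.

**Tokens.** In the probability coordinates $p_i$, the MLE is unbiased with covariance $(p_i\delta_{ij}-p_ip_j)/n$. Smoothing adds the drift $a(1-Kp_i)$. So, for each $i$,

$$L(-\log p_i)=\frac{1/2-a}{p_i}-\frac12+aK,\qquad L\Big(\frac1{p_i}\Big)=\frac{1-a}{p_i^2}+\frac{aK-1}{p_i}.$$

Apply these to $D=\text{const}-\sum_i\pi_i\log p_i$. Evaluating $\frac12L^2D$ at $p=\pi$ gives Eq. 8. □

### A.4 Proof of Theorem 2 (Linear Collapse)

The penalized estimate $J$ solves $\nabla\Psi(J)-\frac1{2n}\nabla\log\det g(J)=\nabla\Psi(\hat\theta)$. By the implicit function theorem its correction is $\frac12g^{-1}\nabla\log\det g=T/2$, as stated in Section 4.1.

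**Part 1.** Since $H^e=0$, the forward identity in Eq. 15 gives $L_{T/2}D=k/2$, and here it is valid on all of $\Theta$. For the reverse KL, $\ell_{\theta_0}-\ell_\theta$ is a constant plus a linear combination of scores. So $\mathcal E=0$ again, and $L_0D=k/2$. In both cases $L^jD=0$ for $j\ge2$, and (12) applies.

**Part 2.** The forward KL is $D(\theta)=\Psi(\theta)-\Psi(\theta_0)-\nabla\Psi(\theta_0)\cdot(\theta-\theta_0)$. On $\mathbb R^k$ it is convex and lower semicontinuous, it is infinite off $\Theta$, and it has a unique minimizer. Its sublevel sets are therefore compact subsets of $\Theta$.

Fix $\epsilon>0$. Choose a smooth nondecreasing $\phi\le A+2\epsilon$ with $\phi(x)=x$ for $x\le A+\epsilon$. Put $f=\phi\circ D$ and $f(\dagger)=\sup\phi$. On the compact set $\{D\le A\}$ we have $Lf=k/2$. Summing Eq. 3 up to $t\wedge\zeta_A$ gives, uniformly in $t$,

$$\mathbb Ef(\theta_{t\wedge\zeta_A})=\Big(\frac k{2n}+O(n^{-2})\Big)\,\mathbb E[t\wedge\zeta_A].$$

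The left side is bounded, so $\mathbb E\zeta_A<\infty$ for large $n$. As $t\to\infty$, the left side tends to $\mathbb Ef(\theta_{\zeta_A})\in[A,A+2\epsilon]$. Let $n\to\infty$ and then $\epsilon\to0$. □

### A.5 Proof of Proposition 2 (Irremovable Cliff)

In a symmetric location family, $\ell'$ is odd and $\ell''$ is even in $y=x-\theta$. Hence $T=0$ and

$$\kappa=I^{-2}\,\mathbb E\big[\ell''^2+\ell''\ell'^2\big].$$

For the quartic family, $\ell'=4y^3$ and $\ell''=-12y^2$. Integration by parts gives $\mathbb Ey^4=\frac14$ and $\mathbb Ey^8=\frac5{16}$. So $\kappa=(36-60)/I^2$, and $-\kappa/8=3/I^2$.

In the arclength coordinate, which ranges over $\mathbb R$, a vector field is a function $u$ with $\mathcal R(u)=u'+u^2$. Suppose $u'+u^2\le-\epsilon^2$ everywhere, for some $\epsilon>0$. Then the bounded function $\arctan(u/\epsilon)$ has derivative at most $-\epsilon$ on all of $\mathbb R$, which is impossible. Hence $\sup\mathcal R(u)\ge0$, and Eq. 4 gives both lower bounds.

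For the Cauchy family, write $y=\tan(\omega/2)$ with $\omega$ uniform on $(-\pi,\pi)$. Then $\ell'=\sin\omega$, $\ell''=-\cos\omega\,(1+\cos\omega)$ and $I=\frac12$. So $\kappa=4(\frac78-\frac18)=3$. □

### A.6 Proof of Theorem 3 (Gaussian Networks)

We use the following standard facts (Muirhead, 1982, Chapter 3). For $n>q+2$ samples from $\mathcal N_q(\mu,\Sigma)$, the mean $\bar X\sim\mathcal N(\mu,\Sigma/n)$ is independent of the centred scatter matrix $S$. Moreover $\mathbb ES^{-1}=\Sigma^{-1}/(n-q-2)$, and $\det S/\det\Sigma$ is distributed as a product of independent $\chi^2_{n-1},\dots,\chi^2_{n-q}$ variables.

**Step 1: Full covariance.** Consider the recursion $(\mu_{t+1},\Sigma_{t+1})=(\bar X,S/m)$ in dimension $q$. The facts above give

$$\mathbb E\operatorname{tr}(\Sigma_0\Sigma_t^{-1})=q\rho_q^t,\qquad\mathbb E\log\frac{\det\Sigma_t}{\det\Sigma_0}=t\sum_{i=1}^q\Big[\psi\Big(\frac{n-i}2\Big)+\log\frac2m\Big].$$

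They also show that $x_t=\mathbb E[(\mu_t-\mu_0)^\top\Sigma_t^{-1}(\mu_t-\mu_0)]$ obeys $x_{t+1}=\rho_q(x_t+q/n)$, with $x_0=0$. Substitution into the Gaussian KL formula yields $\Phi_q(t)$.

**Step 2: Perfect graphs.** We claim that the fitted marginal on any set $Q$ of pairwise adjacent nodes is $\mathcal N(\bar X_Q,S_Q/m)$. For $m=n$ this is the classical clique-matching property (Lauritzen, 1996).

Induct on the largest node $v$ of $Q$, noting that $Q\subseteq Q_v:=\mathrm{pa}(v)\cup\{v\}$. The parents of $v$ are pairwise adjacent, so the claim holds for them. The fitted regression at $v$ is exactly the conditional law of $X_v$ under $\mathcal N(\bar X_{Q_v},S_{Q_v}/m)$. The claim follows for $Q_v$, and hence for $Q$.

The marginals on $Q_v$ and on $\mathrm{pa}(v)$ therefore each follow the recursion of Step 1. The chain rule gives

$$D_{\rm KL}(P_0\|P_t)=\sum_v\Big[D_{\rm KL}\big(P_0^{Q_v}\|P_t^{Q_v}\big)-D_{\rm KL}\big(P_0^{\mathrm{pa}(v)}\|P_t^{\mathrm{pa}(v)}\big)\Big].$$

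All terms are integrable when $n>w+3$. This proves Part 1.

**Step 3: Arbitrary graphs, lower bounds.** Take $m=n$. For an independent test point $x\sim P_0$, let $z_v=(1,x_{\mathrm{pa}(v)})$ and define

$$V_{v,t}=\frac{\sigma_{v,t}^2}{\sigma_{v,0}^2},\qquad Y_{v,t}=\frac{\mathbb E_x(x_v-\beta_{v,t}^\top z_v)^2}{\sigma_{v,t}^2}\ \ge\ \frac1{V_{v,t}}.$$

The chain rule gives a sum of nonnegative terms,

$$D_{\rm KL}(P_0\|P_t)=\frac12\sum_v\big[Y_{v,t}-1+\log V_{v,t}\big].\tag{17}$$

Condition on the past and on the parent columns of the new sample, and let $G$ be the Gram matrix of the regression at $v$. Then $\beta_{v,t+1}\sim\mathcal N(\beta_{v,t},\sigma_{v,t}^2G^{-1})$. Independently, $V_{v,t+1}=V_{v,t}W/n$ with $W\sim\chi^2_{n-1-w_v}$. So $\log V_{v,t}$ is a random walk with integrable steps, and it is $O(t)$ both in mean and almost surely.

Choose $v$ with $w_v=w$. If $n\le w+3$, then $\mathbb E[1/W]=\infty$, and Eq. 17 has infinite mean. Otherwise, put

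$$\rho=\frac n{n-w-3}>1,\qquad\lambda=\mathbb E\log\frac n{\chi^2_{n-1-w}}=\log\frac n2-\psi\Big(\frac{n-w-1}2\Big)>0.$$

Then $\mathbb EY_{v,t}\ge\rho^t$, and the strong law gives $\liminf_t\frac1t\log Y_{v,t}\ge\lambda$ almost surely.

**Step 4: Arbitrary graphs, upper bounds.** Assume $n>w+3$, and let $v$ be any node. Write $Y_{v,t+1}=(n/W)\tilde Y$, where $W$ is independent of $\tilde Y$ and the past. Then

$$\mathbb E[\tilde Y\mid\text{past}]=Y_{v,t}+\mathbb E[z_v^\top G^{-1}z_v\mid\text{past}].$$

With all vectors restricted to $\mathrm{pa}(v)$, we have $z_v^\top G^{-1}z_v=\frac1n+(x-\bar X)^\top S^{-1}(x-\bar X)$. Its conditional mean is

$$\frac1n+\frac{M_{v,t}+w_v/n}{n-w_v-2}\le1+M_{v,t},$$

where $M_{v,t}$ is the mean over $x$ of the squared Mahalanobis distance of $x_{\mathrm{pa}(v)}$ under $P_t$. Adding coordinates cannot decrease this distance. On the coordinates $\{1,\dots,v-1\}$, its square is the sum of the squared standardized residuals. Hence $M_{v,t}\le\sum_{u<v}Y_{u,t}$.

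For $0<s\le1$, let $a_s=\mathbb E(n/\chi^2_{n-1-w})^s$. Then $1<a_s<\infty$, and $\mathbb E(n/W)^s\le a_s$ at every node. Conditional Jensen and subadditivity of $y\mapsto y^s$ give

$$\mathbb EY_{v,t+1}^s\le a_s\Big(\mathbb EY_{v,t}^s+1+\sum_{u<v}\mathbb EY_{u,t}^s\Big).$$

Divide by $a_s^{t+1}$, sum over generations, and induct on $v$. This yields $\mathbb EY_{v,t}^s=O(t^{v-1}a_s^t)$.

Since $a_1=\rho$, the case $s=1$ proves finiteness. With Eq. 17 and Step 3, it also proves the first limit. For general $s$ and any $\epsilon>0$, Markov's inequality gives

$$\Pr\Big(\sum_vY_{v,t}>e^{\epsilon t}a_s^{t/s}\Big)=O\big(t^{d-1}e^{-s\epsilon t}\big).$$

By Borel–Cantelli, $\limsup_t\frac1t\log\sum_vY_{v,t}\le\frac1s\log a_s$ almost surely. As $s\downarrow0$ along a sequence, the right side tends to $\lambda$. Together with Eq. 17 and Step 3, this proves the second limit. □
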